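\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\plim}{\overset{p}{\longrightarrow}}
\newcommand{\dlim}{\overset{d}{\longrightarrow}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{A Short Proof of Identification by Network Matching\\ in a Dynamic Logit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the identification theorem of Gueyap Kounga (2026) for a dynamic logit with a fixed effect and a time-varying latent index that also governs dyadic links. The theorem assumes strict exogeneity, a change in the latent term that is shared within network types and followed by a period without change, and support and rank conditions. The proof examines the matched likelihood only through its score and information at the true parameter and one moment of its regressors. A single Taylor bound replaces the auxiliary likelihood, the uniform approximation, and the truncated Kullback--Leibler estimate of the original argument. A single use of the bounded-differences inequality shows that the matching distance can be recovered from the network. Both exact and approximate matching are covered. For approximate matching, third moments suffice in place of fourth moments, and the error in the parameter is at most proportional to the matching error. Under the original conditions on kernels, bandwidths, moments, and rank, the same Taylor bound also gives consistency of the pairwise estimator and, with finitely many types and exact matches, its asymptotic normality.
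\end{abstract}

\medskip
\noindent \textit{Keywords:} Dynamic logit, endogenous networks, codegree distance, identification, conditional likelihood.

\medskip
\noindent \textit{JEL Classification:} C14, C23, C25.

\section{Introduction}

Consider two classmates who do not smoke when a survey begins. One smokes at the next wave and then stops, while the other abstains at that wave and then starts. Which of them follows which path carries information about habit and about covariates such as pocket money. It also reflects any change in their unobserved attitudes. If attitudes change equally for students who choose friends in the same way, the friendship network can point to pairs for which this change cancels.

\citet{gueyap2026} turns this comparison into an identification theorem, which is Theorem~1 and the main result of that paper. The setting is a dynamic logit with a fixed effect, strictly exogenous covariates, and a strictly exogenous latent index that enters both the outcome and an unknown dyadic link function. The latent term must change equally within network types and then stay constant for one period. Under support and rank conditions, the covariate and state dependence coefficients uniquely maximize the expected likelihood of exactly matched pairs. With continuous types, and an additional moment condition, they are the limit of the maximizers as approximate matches become exact.

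This paper proves the whole of that theorem by a shorter route (Theorem~\ref{thm:identification}). The main saving concerns approximate matches. The original proof introduces a second, correctly specified likelihood and shows that the two likelihoods are uniformly close on the parameter space. It then bounds the curvature of the second through a Kullback--Leibler formula, an exponential inequality for the logistic density, and a truncation of the regressors. None of these steps is needed. A small matching error makes the score small \emph{at the true parameter}. By Taylor's theorem, the likelihood then slopes downward in every outward direction on a small sphere around that parameter, and concavity keeps the maximizer inside the sphere (Lemma~\ref{lem:score}).

The second saving concerns the network. To show that the matching distance is observable, the original proof separates link noise from the sampling of latent types and uses a concentration inequality for each, one of them for a U-statistic of order three. I use only the fact that any third agent can change the squared distance between two others by at most $6/n$. This handles both sources of randomness together (Proposition~\ref{prop:codegree}). In addition, one calculation of log odds serves for exact and approximate matches alike (Lemma~\ref{lem:odds}).

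The shorter argument gives slightly more. It lowers the moment requirement for approximate matching from four to three. It also bounds the parameter error by a multiple of the matching error, where the original argument leads to the square root of that error. Since Lemma~\ref{lem:score} is deterministic, it applies to the sample likelihood too, and so reproves the consistency and finite-type normality theorems of \citet{gueyap2026} under their assumptions (Theorems~\ref{thm:consistency} and~\ref{thm:normality}).

Section~\ref{sec:lit} credits the ideas used, and Section~\ref{sec:model} sets out the model. Section~\ref{sec:identification} contains the identification theorem and its entire proof. Section~\ref{sec:asymptotics} states the two estimation results, which are proved in the Appendix and play no part in identification. Section~\ref{sec:conclusion} concludes.

\section{Literature Review}\label{sec:lit}

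The proof draws on three bodies of work. Its tools are classical, and the contribution is to show that they suffice for this model.

The first is conditional likelihood for logit panels. Removing a fixed effect by conditioning on a switch is the method of \citet{chamberlain1980}, and the exchange of two adjacent outcomes under stable covariates is that of \citet{honore2000}. I write the log probability of a path as a quadratic polynomial in the outcomes, a form familiar from \citet{bartolucci2010}.

The second is the theory of graph limits. Exposing a random graph one vertex at a time to obtain concentration of subgraph counts is the argument of \citet[Theorem~2.5]{lovasz2006}. Proposition~\ref{prop:codegree}(a) applies it with two vertices held fixed, using the inequality of \citet{mcdiarmid1989}.

The third is the theory of smooth and convex M-estimators. Locating a maximizer from the sign of the score near the true value goes back to \citet{cramer1946}, and \citet{hjort1993} use convexity systematically to pass from local to global statements. \citet{bach2010} and \citet[Theorem~2.2]{kuchibhotla2018} give deterministic bounds in terms of the score and Hessian at a single point, by self-concordance and by a fixed-point argument respectively. Lemma~\ref{lem:score} is an elementary bound of this kind, and I prove it directly. \citet{cattaneo2025} study convex pairwise estimators that match on observed variables.

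The closest papers are \citet{auerbach2022}, \citet{gueyap2023}, and \citet{gueyap2026}. The first introduces codegree matching for a partially linear regression and proves that the estimated distance is uniformly consistent. The second treats a static logit, with a Kullback--Leibler argument for uniqueness. The model, the assumptions, the estimator, and the three theorems below come from the third, apart from the small improvements that I point out. I keep one step of its proof, which is already short: the argument that a small codegree distance forces similar link functions (Proposition~\ref{prop:codegree}(b)--(c)). The identity behind that step appears in \citet{auerbach2022}, who relates it to \citet[Theorem~13.27]{lovasz2012}.

\section{Model}\label{sec:model}

There are $n$ agents and periods $t=0,\ldots,T$, with $T\ge3$ fixed. Agent $i$ has binary outcomes $y_{it}$, covariates $X_{it}\in\R^k$, a latent index $w_{it}\in[0,1]$, and a fixed effect $\mu_i$. Her \emph{type} at $t\ge1$ is $\xi_{it}=(w_{it},y_{i,t-1})$, an element of $\Xi=[0,1]\times\{0,1\}$ with law $G_t$. For $t=1,\ldots,T$, outcomes and links satisfy
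\begin{align}
y_{it}&=\ind\{X_{it}'\beta+\alpha y_{i,t-1}+\lambda(w_{it})+\mu_i\ge\varepsilon_{it}\},\label{eq:outcome}\\
D_{ijt}&=\ind\{f(\xi_{it},\xi_{jt})\ge\eta_{ijt}\}\,\ind\{i\ne j\}.\label{eq:network}
\end{align}
The unknown functions $\lambda:[0,1]\to\R$ and $f:\Xi^2\to[0,1]$ are measurable, and $f$ is symmetric. The data are the outcomes, the covariates, and the links. The parameter of interest is $\theta=(\beta',\alpha)'$, an interior point of a compact convex set $\Theta\subset\R^{k+1}$.

Dropping the time index denotes a whole path, and $\chi_i=(y_{i0},X_i,w_i,\mu_i)$. Let $\Lambda(x)=\log(1+e^x)$, so that $F=\Lambda'$ is the logistic distribution function. Since $F'=F(1-F)$ and $F''=F'(1-2F)$,
\begin{equation}\label{eq:F}
0<F'\le\tfrac14,\qquad |F''|\le\tfrac14 .
\end{equation}
Relations between random variables or events are meant almost surely.

\section{Identification}\label{sec:identification}

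\subsection{Network Types and Assumptions}

For two indices $u,v$ and a common lagged outcome $y$, the distance between link functions is given by
\[
\rho(u,v;y)^2=\sum_{y'\in\{0,1\}}\int_0^1\big[f\big((u,y),(z,y')\big)-f\big((v,y),(z,y')\big)\big]^2\,dz .
\]
The population and sample \emph{codegree distances} are given by
\begin{align}
\delta_t(\xi,\xi')^2&=\int\Big(\int f(x,z)\big[f(\xi,z)-f(\xi',z)\big]\,dG_t(z)\Big)^2dG_t(x),\label{eq:delta}\\
\hat\delta_{ijt}^2&=\frac1n\sum_{q=1}^n\Big(\frac1n\sum_{l=1}^nD_{qlt}(D_{ilt}-D_{jlt})\Big)^2.\label{eq:deltahat}
\end{align}
Write $\delta_{ijt}=\delta_t(\xi_{it},\xi_{jt})$ and $\delta_t(u,v;y)=\delta_t((u,y),(v,y))$. Let $\mathcal S\subseteq\{1,\ldots,T-2\}$ be a set of transition periods.

\begin{assumption}[Sampling]\label{ass:sampling}
Equations~\eqref{eq:outcome} and~\eqref{eq:network} hold, and the vectors $(\chi_i,\varepsilon_i)$ are i.i.d. The coordinates of $\varepsilon_i$ are i.i.d.\ standard logistic and independent of $\chi_i$. The link shocks $\eta_{ijt}=\eta_{jit}$ are i.i.d.\ uniform on $[0,1]$ over $i<j$ and $t$, and independent of $\{(\chi_i,\varepsilon_i)\}_{i\le n}$.
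\end{assumption}

\begin{assumption}[Movement of the latent term]\label{ass:movement}
Let $\ell_{it}=\lambda(w_{i,t+1})-\lambda(w_{it})$. There are measurable functions $d_1,\ldots,d_{T-1}$ on $[0,1]$ such that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\ell_{it}=d_t(w_{it})$;
\item $d_{s+1}\equiv0$ for every $s\in\mathcal S$;
\item $\varpi_t(r):=\sup\{|d_t(u)-d_t(v)|:\rho(u,v;y)\le r\text{ for some }y\}\to0$ as $r\downarrow0$.
\end{enumerate}
\end{assumption}

The next two assumptions are alternatives.

\begin{assumption}[Continuous types]\label{ass:smooth}
The function $f$ is continuous, and each $G_t$ has support $\Xi$.
\end{assumption}

\begin{assumption}[Finite types]\label{ass:finite}
Each $w_{it}$ has finite support. For $t\le T-1$, any $y$, and any $u,v$ in that support, $d_t(u)=d_t(v)$ whenever $f((u,y),\cdot)=f((v,y),\cdot)$ on the support of $G_t$.
\end{assumption}

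I use the notion of identification of \citet{gueyap2026}. A quantity attached to pairs of agents is identified if some statistic estimates it consistently, uniformly over pairs, as $n\to\infty$. A parameter is identified if the joint law of the data and of such quantities determines it.

\subsection{Identification of the Slope and State Dependence Parameters}

Fix $s\in\mathcal S$ and two agents $i\ne j$. Let $\mathcal D_{ijs}$ be the event that one of them has outcomes $(0,1)$ at periods $(s,s+1)$ and the other has $(1,0)$. On this event, $y_{is}$ tells which is which. Let $\mathcal F_{ijs}$ be the $\sigma$-field generated by $X_i$, $X_j$, and both agents' outcomes at all other periods, and let $\mathcal H_{ijs}$ be generated by $\mathcal F_{ijs}$ and $(w_i,w_j,\mu_i,\mu_j)$. Define
\[
Z_{is}=\begin{pmatrix}X_{is}-X_{i,s+1}\\ y_{i,s-1}-y_{i,s+2}\end{pmatrix},\qquad Z_{ijs}=Z_{is}-Z_{js}.
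\]

\begin{lemma}[Odds of the two orderings]\label{lem:odds}
Under Assumption~\ref{ass:sampling},
\begin{equation}\label{eq:odds}
\Prob(y_{is}=1\mid\mathcal H_{ijs},\mathcal D_{ijs})=F(Z_{ijs}'\theta-\Delta_{ijs})
\end{equation}
for an $\mathcal H_{ijs}$-measurable $\Delta_{ijs}$ with
\begin{equation}\label{eq:Delta}
|\Delta_{ijs}|\le|\ell_{is}-\ell_{js}|+\sum_{a\in\{i,j\}}\big(\|\beta\|\,\|X_{a,s+2}-X_{a,s+1}\|+|\ell_{a,s+1}|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $c_{at}=X_{at}'\beta+\lambda(w_{at})+\mu_a$ and $\Gamma(c)=\Lambda(c+\alpha)-\Lambda(c)$. For binary $y$ we have $\Lambda(c+\alpha y)=\Lambda(c)+y\Gamma(c)$. Multiplying the logit transition probabilities therefore gives
\[
\log\Prob(y_a\mid\chi_a)=\sum_{t=1}^T\big[c_{at}y_{at}+\alpha y_{a,t-1}y_{at}-\Gamma(c_{at})y_{a,t-1}-\Lambda(c_{at})\big].
\]
Replacing $(0,1)$ by $(1,0)$ at periods $(s,s+1)$ changes this sum by
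\[
L_a=Z_{as}'\theta-\ell_{as}+R_a,\qquad R_a=\Gamma(c_{a,s+2})-\Gamma(c_{a,s+1}).
\]
The two paths are independent given $(\chi_i,\chi_j)$, so the log odds of the two configurations in $\mathcal D_{ijs}$ equal $L_i-L_j$. This is~\eqref{eq:odds} with $\Delta_{ijs}=\ell_{is}-\ell_{js}+R_j-R_i$. Finally, $|\Gamma'(c)|=|F(c+\alpha)-F(c)|\le1$, so $|R_a|\le|(X_{a,s+2}-X_{a,s+1})'\beta+\ell_{a,s+1}|$.
\end{proof}

The network is used to make the first term in~\eqref{eq:Delta} small. The only outside result needed is the bounded-differences inequality \citep{mcdiarmid1989}. If $Y$ is a function of at most $n$ independent random elements, and changing any one of them changes $Y$ by at most $c$, then for all $x>0$
\begin{equation}\label{eq:mcd}
\Prob(|Y-\E Y|>x)\le2\exp\{-2x^2/(nc^2)\}.
\end{equation}

\begin{proposition}[Codegree distance]\label{prop:codegree}
Suppose Assumption~\ref{ass:sampling} holds, and fix $t$.
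\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For $n\ge5$, with probability at least $1-n^{-3/2}$,
\[
\max_{i\ne j}|\hat\delta_{ijt}^2-\delta_{ijt}^2|\le 8(\log n/n)^{1/2}+18/n .
\]
In particular, $\delta_{ijt}$ is identified.
\item Under Assumption~\ref{ass:smooth} or~\ref{ass:finite}, if $\xi,\xi'$ lie in the support of $G_t$ and $\delta_t(\xi,\xi')=0$, then $f(\xi,\cdot)=f(\xi',\cdot)$ on that support.
\item Under Assumption~\ref{ass:smooth}, $\tau_t(h):=\sup\{\rho(u,v;y):\delta_t(u,v;y)^2\le h\}\to0$ as $h\downarrow0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Drop the index $t$.

(a) By symmetry, consider the pair $(1,2)$, and condition on $(\xi_1,\xi_2,\eta_{12})$. Expanding the square,
\[
\hat\delta_{12}^2=\frac1{n^3}\sum_{q,l,m}D_{ql}D_{qm}(D_{1l}-D_{2l})(D_{1m}-D_{2m}),
\]
and each summand lies in $[-1,1]$. If $1,2,q,l,m$ are distinct, the six links are independent given the types, so the summand has mean $\delta_{12}^2$ by~\eqref{eq:delta}. There are at most $9n^2$ other triples, so the mean of $\hat\delta_{12}^2$ is within $18/n$ of $\delta_{12}^2$.

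The statistic is a function of the independent blocks $(\xi_a,\eta_{1a},\ldots,\eta_{a-1,a})$, $a=3,\ldots,n$. Changing block $a$ affects only links of agent $a$, hence only the summands with $a\in\{q,l,m\}$, of which there are at most $3n^2$. Thus~\eqref{eq:mcd} applies with $c=6/n$. At $x=8(\log n/n)^{1/2}$ its right side is $2n^{-32/9}$, and a union bound over fewer than $n^2/2$ pairs gives the claim.

(b) Put $g=f(\xi,\cdot)-f(\xi',\cdot)$ and $\varphi(x)=\int f(x,z)g(z)\,dG(z)$. Both are continuous on the support of $G$, trivially so if it is finite. Since $\int\varphi^2dG=\delta(\xi,\xi')^2=0$, the function $\varphi$ vanishes on the support. Then $\int g^2dG=\varphi(\xi)-\varphi(\xi')=0$, so $g$ vanishes there too.

(c) For $r>0$, the continuous function $\delta(u,v;y)^2$ has no zero on the compact set $\{(u,v,y):\rho(u,v;y)\ge r\}$, by (b). It is therefore bounded away from zero on that set, and $\tau(h)\le r$ for all small $h$.
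\end{proof}

The last ingredient concerns an arbitrary logit criterion, whether or not it is correctly specified. For a finite measure $\nu$ on points $(J,Z)\in\{0,1\}\times\R^{k+1}$ with $\int\|Z\|^2d\nu<\infty$, define
\begin{equation}\label{eq:MSH}
\begin{aligned}
M(b)&=\int\big[JZ'b-\Lambda(Z'b)\big]\,d\nu, &\qquad S&=\int\big[J-F(Z'\theta)\big]Z\,d\nu,\\
H&=\int F'(Z'\theta)ZZ'\,d\nu, & Q&=\int\|Z\|^3\,d\nu .
\end{aligned}
\end{equation}
Write $\lambda_{\min}$ for the smallest eigenvalue.

\begin{lemma}[A small score locates the maximizer]\label{lem:score}~
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\int ZZ'd\nu$ is positive definite and $S=0$, then $\theta$ is the unique maximizer of $M$ on $\R^{k+1}$.
\item If $\lambda_{\min}(H)\ge c>0$, $Q<\infty$, and $Q\|S\|\le c^2$, then $M$ has a unique maximizer $\theta^*$ on $\R^{k+1}$, and $\|\theta^*-\theta\|\le2\|S\|/c$.
\end{enumerate}
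\end{lemma}

\begin{proof}
In both cases $\int ZZ'd\nu$ is positive definite, so $M$ is strictly concave because $\Lambda$ is strictly convex. By dominated convergence, $\nabla M(b)=\int[J-F(Z'b)]Z\,d\nu$, so $\nabla M(\theta)=S$. This proves (a), and also (b) when $S=0$. Otherwise, Taylor's theorem and~\eqref{eq:F} give
\begin{equation}\label{eq:taylor}
\|\nabla M(\theta+v)-S+Hv\|\le Q\|v\|^2/8\qquad\text{for all }v.
\end{equation}
For $r=2\|S\|/c$ and every unit vector $u$, it follows that
\[
u'\nabla M(\theta+ru)\le\|S\|-cr+Qr^2/8\le-\|S\|/2<0 .
\]
By concavity, $M$ decreases along every ray from $\theta$ beyond distance $r$. Its maximum over the closed ball of radius $r$ around $\theta$ is therefore its global maximum.
\end{proof}

To state the theorem, define for $h\ge0$ the matching event
\[
\mathcal O_{ijs}(h)=\Big\{y_{i,s-1}=y_{j,s-1},\ \ \delta_{ijs}^2\le h,\ \ \max_{a\in\{i,j\}}\|X_{a,s+2}-X_{a,s+1}\|^2\le h\Big\}.
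\]
Let $\Prob_h$ and $\E_h$ denote probability and expectation given $\mathcal O_{ijs}(h)\cap\mathcal D_{ijs}$. The log likelihood of a pair and its expectation are
\begin{gather*}
m_{ijs}(b)=y_{is}\log F(Z_{ijs}'b)+(1-y_{is})\log F(-Z_{ijs}'b)=y_{is}Z_{ijs}'b-\Lambda(Z_{ijs}'b),\\
M_h(b)=\E_h[m_{ijs}(b)].
\end{gather*}

\begin{theorem}[Identification of $\beta$ and $\alpha$]\label{thm:identification}
Suppose Assumptions~\ref{ass:sampling} and~\ref{ass:movement}(i)--(ii) hold, and fix $s\in\mathcal S$.
\begin{enumerate}[label=(\alph*)]
\item (Exact matching.) Suppose that $\Prob(\mathcal O_{ijs}(0)\cap\mathcal D_{ijs})>0$ and that
\begin{equation}\label{eq:implication}
y_{i,s-1}=y_{j,s-1}\ \text{ and }\ \delta_{ijs}=0\quad\Longrightarrow\quad d_s(w_{is})=d_s(w_{js}).
\end{equation}
Assumption~\ref{ass:finite} is sufficient for~\eqref{eq:implication}, and so are Assumptions~\ref{ass:movement}(iii) and~\ref{ass:smooth} together. Then on $\mathcal O_{ijs}(0)$ we have $\ell_{is}=\ell_{js}$, as well as $\ell_{a,s+1}=0$ and $X_{a,s+2}=X_{a,s+1}$ for $a\in\{i,j\}$, and
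\[
\Prob_0(y_{is}=1\mid\mathcal F_{ijs})=F(Z_{ijs}'\theta).
\]
If the matrix $\E_0[Z_{ijs}Z_{ijs}']$ exists and is positive definite, then $\theta$ is the unique maximizer of $M_0$ and is identified.

\item (Continuous types.) Suppose that Assumptions~\ref{ass:movement}(iii) and~\ref{ass:smooth} hold and that $\Prob(\mathcal O_{ijs}(h)\cap\mathcal D_{ijs})>0$ for all $h>0$. Then on $\mathcal O_{ijs}(h)$ equation~\eqref{eq:odds} holds with
\[
|\Delta_{ijs}|\le\kappa(h):=\varpi_s(\tau_s(h))+2\|\beta\|h^{1/2}.
\]
Moreover, $\kappa(h)\to0$ as $h\downarrow0$, and
\[
\big|\Prob_h(y_{is}=1\mid\mathcal F_{ijs})-F(Z_{ijs}'\theta)\big|\le\kappa(h)/4 .
\]
Suppose further that
\[
\limsup_{h\downarrow0}\E_h\|Z_{ijs}\|^3<\infty,\qquad
\liminf_{h\downarrow0}\lambda_{\min}\big(\E_h[F'(Z_{ijs}'\theta)Z_{ijs}Z_{ijs}']\big)>0 .
\]
Then, for all small $h$, $M_h$ has a unique maximizer $\theta_h$ on $\Theta$, and $\|\theta_h-\theta\|\le C\kappa(h)$ with $C$ independent of $h$. Hence $\theta=\lim_{h\downarrow0}\theta_h$ is identified.
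\end{enumerate}
\end{theorem}

\begin{proof}
Under Assumption~\ref{ass:finite}, \eqref{eq:implication} follows from Proposition~\ref{prop:codegree}(b). Under Assumptions~\ref{ass:movement}(iii) and~\ref{ass:smooth}, a pair with a shared lag and $\delta_{ijs}^2\le h$ has $|d_s(w_{is})-d_s(w_{js})|\le\varpi_s(\tau_s(h))$, which tends to zero by Proposition~\ref{prop:codegree}(c). This gives both~\eqref{eq:implication} and $\kappa(h)\to0$.

Now treat the two parts together, with $h=0$ and $\kappa(0)=0$ in part (a). By Assumption~\ref{ass:movement}(i)--(ii), $\ell_{as}=d_s(w_{as})$ and $\ell_{a,s+1}=0$. The equalities claimed on $\mathcal O_{ijs}(0)$ follow, and~\eqref{eq:Delta} gives $|\Delta_{ijs}|\le\kappa(h)$ on $\mathcal O_{ijs}(h)$. This event belongs to $\mathcal H_{ijs}$, and $Z_{ijs}$ is $\mathcal F_{ijs}$-measurable. Averaging~\eqref{eq:odds} and using $F'\le1/4$ therefore gives
\[
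\big|\Prob_h(y_{is}=1\mid\mathcal F_{ijs})-F(Z_{ijs}'\theta)\big|\le\kappa(h)/4 .
\]

Take $\nu$ in~\eqref{eq:MSH} to be the law of $(y_{is},Z_{ijs})$ under $\Prob_h$. Then $M=M_h$, and the last display gives
\[
\|S\|\le\tfrac14\kappa(h)\,\E_h\|Z_{ijs}\| .
\]
In part (a), $S=0$ and Lemma~\ref{lem:score}(a) applies. In part (b), $\|S\|=O(\kappa(h))\to0$, while $Q$ stays bounded and $\lambda_{\min}(H)$ stays above some $c>0$. For small $h$, Lemma~\ref{lem:score}(b) places the unique global maximizer of $M_h$ within $2\|S\|/c$ of $\theta$, and hence in $\Theta$.

Finally, $M_h$ is determined by the joint law of $(y_i,X_i,y_j,X_j,\delta_{ijs})$, and $\delta_{ijs}$ is identified by Proposition~\ref{prop:codegree}(a).
\end{proof}

Two comments relate this statement to Theorem~1 of \citet{gueyap2026}. First, that theorem reports the probability of the complementary ordering $y_{is}=0$, written there as $\{y_i\in A_s,\,y_j\in B_s\}$. By~\eqref{eq:odds} it equals $F(V_{ijs}+\Delta_{ijs})$ with $V_{ijs}=-Z_{ijs}'\theta$. The bound $\varpi_1(h)$ used there is $\kappa(h)$, and the inclusion $\mathcal O_{ijs}\subseteq\mathcal C_{ijs}\cap\mathcal X_{ijs}$ is the list of equalities in part (a). Second, no hypothesis has been added. The fourth-moment bound assumed there implies the third-moment bound in part (b), and the requirement that $f$ be nonconstant is not used.

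\section{Estimation and Asymptotic Properties}\label{sec:asymptotics}

The sample likelihood is also of the form~\eqref{eq:MSH}, with $\nu$ a weighted empirical measure on pairs. Lemma~\ref{lem:score} thus reduces the study of its maximizer to that of three averages, $S$, $H$, and $Q$. No uniform law of large numbers or passage to subsequences is required.

\subsection{The Pairwise Estimator}

Let $I_{ijs}$ be the indicator of $\mathcal D_{ijs}\cap\{y_{i,s-1}=y_{j,s-1}\}$. For a pair with $I_{ijs}=1$, let $\bar\delta_{ij}^2$ and $\hat{\bar\delta}_{ij}^2$ be the averages of $\delta_{ijt}^2$ and $\hat\delta_{ijt}^2$ over the periods $t\in\{1,\ldots,T\}$ with $y_{i,t-1}=y_{j,t-1}$. Given kernels $K_1,K_2$ and bandwidths $h_1,h_2>0$, put $P_{ijs}=\prod_{a\in\{i,j\}}K_2(\|X_{a,s+2}-X_{a,s+1}\|^2/h_2)$ and
\[
\hat W_{ijs}=K_1(\hat{\bar\delta}_{ij}^2/h_1)P_{ijs},\qquad
W_{ijs}=K_1(\bar\delta_{ij}^2/h_1)P_{ijs},\qquad
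\bar W_{ijs}=\ind\{\bar\delta_{ij}^2<2h_1\}P_{ijs}.
\]
Set all three weights to zero when $I_{ijs}=0$. The estimator of \citet{gueyap2026} is a maximizer $\hat\theta$ over $b\in\Theta$ of
\[
\sum_{s\in\mathcal S}\sum_{i<j}\hat W_{ijs}\,m_{ijs}(b).
\]

\begin{assumption}[Kernels]\label{ass:kernel}
The kernels are nonnegative and Lipschitz on $[0,\infty)$, positive at $0$, and zero on $[1,\infty)$.
\end{assumption}

\subsection{Consistency}

Here the law of the primitives may vary with $n$. Let $\omega_n=\sum_{s\in\mathcal S}\E[W_{ijs}]$.

\begin{assumption}[Drift]\label{ass:drift}
Assumption~\ref{ass:sampling} holds for each $n$, with $f$, $\lambda$, and $\theta$ fixed. There are fixed measurable functions $d_t$ satisfying Assumption~\ref{ass:movement}(ii)--(iii), and constants $\zeta_n\to0$, such that $|\ell_{it}-d_t(w_{it})|\le\zeta_n$. The law $G_{t,n}$ of $\xi_{it}$ converges weakly to a limit $G_t$.
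\end{assumption}

Under this assumption, the weights $W_{ijs}$ and $\bar W_{ijs}$ use the distance $\delta_{t,n}$ computed from $G_{t,n}$. The symbols $\delta_t$ and $\tau_t$, and Assumption~\ref{ass:smooth}, refer to the limit $G_t$.

\begin{assumption}[Bandwidths, moments, and rank]\label{ass:regularity}~
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $h_1\to0$, $h_2\to0$, $nh_1^2/\log n\to\infty$, and $n\omega_n\to\infty$.
\item $\sup_n\omega_n^{-1}\sum_{s\in\mathcal S}\E[\bar W_{ijs}(1+\|Z_{ijs}\|)^4]<\infty$.
\item $\liminf_n\lambda_{\min}(\Sigma_n)>0$, where $\Sigma_n=\omega_n^{-1}\sum_{s\in\mathcal S}\E[W_{ijs}F'(Z_{ijs}'\theta)Z_{ijs}Z_{ijs}']$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Consistency]\label{thm:consistency}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:kernel}--\ref{ass:regularity} hold. Let $e_n=\max_t\sup_{\Xi^2}|\delta_{t,n}^2-\delta_t^2|$ and
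\[
\kappa_n=\max_{s\in\mathcal S}\varpi_s\big(\tau_s(Th_1+e_n)\big)+2\|\beta\|h_2^{1/2}+4\zeta_n,\qquad
r_n=\frac1{\sqrt{n\omega_n}}+\sqrt{\frac{\log n}{nh_1^2}} .
\]
Then $\kappa_n+r_n\to0$ and $\hat\theta-\theta=O_p(\kappa_n+r_n)$. In particular, $\hat\theta\plim\theta$.
\end{theorem}

\subsection{Asymptotic Normality with Finite Types}

Let $I^{\mathrm{ex}}_{ijs}$ indicate that $I_{ijs}=1$, $\bar\delta_{ij}=0$, and $X_{a,s+2}=X_{a,s+1}$ for both agents. Let $\bar\epsilon$ be the infimum of the positive values of $\delta_t(u,v;y)^2$ over $t$, $y$, and $u,v$ in the support of $w_{it}$. Under Assumption~\ref{ass:finite}, $\bar\epsilon>0$.

\begin{assumption}[Exact matches]\label{ass:exact}~
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The law of the primitives does not vary with $n$, and $\E\|X_{it}\|^4<\infty$ for all $t$.
\item $h_2$ is fixed, and $\Prob(0<\|X_{i,s+2}-X_{i,s+1}\|^2<h_2)=0$ for $s\in\mathcal S$.
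\item $h_1\le\bar\epsilon/(2(T-2))$ for all large $n$, and $\sqrt n\,h_1/\log n\to\infty$.
\item $\Sigma_{\mathrm{ex}}=\sum_{s\in\mathcal S}\E[I^{\mathrm{ex}}_{ijs}F'(Z_{ijs}'\theta)Z_{ijs}Z_{ijs}']$ is positive definite.
\end{enumerate}
\end{assumption}

\begin{theorem}[Asymptotic normality]\label{thm:normality}
Under Assumptions~\ref{ass:sampling}, \ref{ass:movement}(i)--(ii), \ref{ass:finite}, \ref{ass:kernel}, and~\ref{ass:exact},
\[
\sqrt n(\hat\theta-\theta)\dlim\N\big(0,\,4\Sigma_{\mathrm{ex}}^{-1}V_{\mathrm{ex}}\Sigma_{\mathrm{ex}}^{-1}\big),
\]
where $V_{\mathrm{ex}}=\operatorname{Var}(\E[\psi_{ij}\mid\chi_i,y_i])$ and $\psi_{ij}=\sum_{s\in\mathcal S}I^{\mathrm{ex}}_{ijs}[y_{is}-F(Z_{ijs}'\theta)]Z_{ijs}$.
\end{theorem}

These are Theorems~2 and~3 of \citet{gueyap2026}, with a bound on the rate of convergence added to the first.

\section{Conclusion}\label{sec:conclusion}

Under the assumptions of \citet{gueyap2026}, identification by network matching follows from three facts. The order in which two agents switch is a logit up to an explicit error. The codegree distance is estimable and, together with covariate stability, controls that error. A logit criterion with a small score and nondegenerate information at the truth has its maximizer nearby. The last fact applies in the sample as well as in the population, which is why it also gives the two limit theorems for the pairwise estimator. The other results of that paper, including those on the class-conditional estimator and on variance estimation, are not revisited here.

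\appendix
\section{Appendix}

Let $N=\binom n2$, and let $C$ denote constants that do not depend on $n$. For a constant $\gamma>0$, let $\nu$ put mass $\hat W_{ijs}/(N\gamma)$ at $(y_{is},Z_{ijs})$ for each $s\in\mathcal S$ and $i<j$. Then $\hat\theta$ maximizes the criterion $M$ of~\eqref{eq:MSH} over $\Theta$. Both proofs use the following four observations.

\begin{enumerate}[label=(A\arabic*)]
\item Suppose that $S=o_p(1)$, $Q=O_p(1)$, and $\Prob(\lambda_{\min}(H)\ge c)\to1$ for some $c>0$. Since $\theta$ is interior to $\Theta$, Lemma~\ref{lem:score}(b) shows that, with probability tending to one, $\hat\theta$ is the global maximizer of $M$ and $\|\hat\theta-\theta\|\le2\|S\|/c$.

\item When $I_{ijs}=1$, the average $\bar\delta_{ij}^2$ includes period $s$. Under either ordering it excludes periods $s+1$ and $s+2$, where the lags differ. Hence $W_{ijs}$ and $I^{\mathrm{ex}}_{ijs}$ are each the indicator of $\mathcal D_{ijs}$ times an $\mathcal H_{ijs}$-measurable variable.

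\item The integrands of $S$ and $H$ are unchanged by $(J,Z)\mapsto(1-J,-Z)$, which is the effect of exchanging $i$ and $j$ on $\mathcal D_{ijs}$. With $W_{ijs}$ or $I^{\mathrm{ex}}_{ijs}$ as weights, their entries are thus U-statistics $N^{-1}\sum_{i<j}\phi_{ij}$ in the i.i.d.\ vectors $(\chi_i,y_i)$. The variance of such a statistic is at most $4\E[\phi_{12}^2]/n$, because each pair shares an agent with only $2n-3$ pairs.

\item By Proposition~\ref{prop:codegree}(a), whose bound is the same for every law of the primitives, the largest error $u_n$ in the squared distances, over all pairs and periods, is $O_p((\log n/n)^{1/2})$. Also $|\hat{\bar\delta}_{ij}^2-\bar\delta_{ij}^2|\le u_n$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:consistency}}

\textit{Step 1: The matching error.} Expanding the square in~\eqref{eq:delta} writes $\delta_{t,n}(\xi,\xi')^2$ as an integral against $G_{t,n}^{\otimes3}$. The integrand is a fixed function, continuous in all five arguments on the compact set $\Xi^5$. The functions $\delta_{t,n}^2$ are therefore equicontinuous and converge pointwise to $\delta_t^2$, so $e_n\to0$. Proposition~\ref{prop:codegree}(c), whose proof uses only $f$ and $G_t$, then gives $\kappa_n\to0$. Assumption~\ref{ass:regularity}(i) gives $r_n\to0$.

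If $W_{ijs}>0$, then $\delta_s(\xi_{is},\xi_{js})^2\le Th_1+e_n$ by (A2), and both covariate changes have norm below $h_2^{1/2}$. Hence $|\Delta_{ijs}|\le\kappa_n$ by~\eqref{eq:Delta} and Assumption~\ref{ass:drift}. By (A2), Lemma~\ref{lem:odds}, the bound $W_{ijs}\le C\bar W_{ijs}$, and Assumption~\ref{ass:regularity}(ii),
\begin{equation}\label{eq:meanscore}
\Big\|\omega_n^{-1}\sum_s\E\big[W_{ijs}\{y_{is}-F(Z_{ijs}'\theta)\}Z_{ijs}\big]\Big\|\le C\kappa_n .
\end{equation}

\textit{Step 2: The three averages.} Take $\gamma=\omega_n$. By (A4), $u_n\le h_1$ with probability tending to one. On that event both $\hat W_{ijs}$ and $W_{ijs}$ vanish if $\bar\delta_{ij}^2\ge2h_1$, so the Lipschitz property gives
\[
|\hat W_{ijs}-W_{ijs}|\le C(u_n/h_1)\bar W_{ijs},\qquad \hat W_{ijs}\le C\bar W_{ijs}.
\]
By Markov's inequality and Assumption~\ref{ass:regularity}(ii), $Q=O_p(1)$, and replacing $\hat W_{ijs}$ by $W_{ijs}$ changes $S$ and $H$ by $O_p(r_n)$. After this replacement, each entry is a U-statistic whose kernel has second moment at most $C/\omega_n$, because $W_{ijs}^2\le C\bar W_{ijs}$. By (A3) its variance is at most $C/(n\omega_n)$. Together with~\eqref{eq:meanscore}, this gives
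\[
S=O_p(\kappa_n+r_n),\qquad H=\Sigma_n+O_p(r_n).
\]
The result follows from Assumption~\ref{ass:regularity}(iii) and (A1). \qed

\subsection{Proof of Theorem~\ref{thm:normality}}

\textit{Step 1: The weights.} Take $\gamma=K_1(0)K_2(0)^2$. By Assumption~\ref{ass:exact}(ii), $P_{ijs}$ equals $K_2(0)^2$ if both agents' covariates are stable and is zero otherwise. By (A2), a pair with $I_{ijs}=1$ and $\bar\delta_{ij}>0$ has $\bar\delta_{ij}^2\ge\bar\epsilon/(T-2)$. By (A4) and Assumption~\ref{ass:exact}(iii), all such pairs have $\hat W_{ijs}=0$ with probability tending to one.

Next, condition on the types at period $t$ and suppose $\delta_{ijt}=0$. For $q\notin\{i,j\}$, the variables $D_{qlt}(D_{ilt}-D_{jlt})$ with $l\notin\{i,j,q\}$ are independent and lie in $[-1,1]$. They have mean zero by Proposition~\ref{prop:codegree}(b). By~\eqref{eq:mcd} with $c=2/n$ and a union bound over $(i,j,q)$, their sums divided by $n$ are uniformly $O_p((\log n/n)^{1/2})$. The omitted values of $q$ and $l$ change~\eqref{eq:deltahat} by $O(1/n)$. Hence $\hat\delta_{ijt}^2=O_p(\log n/n)$ uniformly over pairs with $\delta_{ijt}=0$. Since $K_1$ is Lipschitz, with probability tending to one
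\[
\hat W_{ijs}/\gamma=I^{\mathrm{ex}}_{ijs}(1+\pi_{ijs}),\qquad\text{where }\max_{i,j,s}|\pi_{ijs}|=O_p\Big(\frac{\log n}{nh_1}\Big)=o_p(n^{-1/2}).
\]

\textit{Step 2: The three averages.} Step 1, Assumption~\ref{ass:exact}(i), and (A3) give
\[
Q=O_p(1),\qquad H\plim\Sigma_{\mathrm{ex}},\qquad S=N^{-1}\sum_{i<j}\psi_{ij}+o_p(n^{-1/2}).
\]
If $I^{\mathrm{ex}}_{ijs}=1$, then $\delta_{ijs}=0$, so $\Delta_{ijs}=0$ by~\eqref{eq:implication} and~\eqref{eq:Delta}. Thus $\E\psi_{ij}=0$ by (A2) and Lemma~\ref{lem:odds}. The theorem of \citet{hoeffding1948} states that, for a symmetric, centered, square-integrable kernel of two i.i.d.\ arguments, $\sqrt n$ times the U-statistic is asymptotically normal with mean zero and four times the variance of the kernel's conditional mean given one argument. Hence $\sqrt n\,S\dlim\N(0,4V_{\mathrm{ex}})$.

By (A1), $\hat\theta-\theta=O_p(n^{-1/2})$, and $\nabla M(\hat\theta)=0$ with probability tending to one. Setting $v=\hat\theta-\theta$ in~\eqref{eq:taylor} gives $H(\hat\theta-\theta)=S+O_p(1/n)$, and the theorem follows. \qed

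\end{document}
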